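# Kernel Likelihood Ratio Tests in High Dimensions: Minimax Optimality without Regularisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-sample permutation test based on the likelihood ratio of kernel Gaussian embeddings, in its pooled form. For every kernel, every sample size and every ridge, including zero, we show that the true labels maximise the expected statistic, and we bound the Type II error. We then consider $d$-dimensional data and sample sizes $n$ polynomial in $d$. Under an unknown spiked covariance, the test with a Laplacian kernel and no regularisation detects differences in the moments of order at most $m$ at the minimax rate $d^{m/2}/n$. This holds simultaneously for all even $m$, with no logarithmic loss. One explicit ridge covers the odd orders too. In particular, a discrepancy of fixed size is detected with $O(d^{m/2})$ observations. In contrast, when calibrated by its null variance, MMD with any fixed kernel can require $d^{m-\varepsilon}$ observations, and spectrally regularised MMD with any bandwidth and ridge can require $d^{2m/3}$.

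**MSC2020 classes:** 62G10, 62G20, 62H15, 62C20, 46E22

## 1 Introduction

Let $X_1,\dots,X_n\sim\mathbb P$ and $Y_1,\dots,Y_n\sim\mathbb Q$ be independent samples, from which we wish to test
$$H_0:\mathbb P=\mathbb Q\qquad\text{against}\qquad H_1:\mathbb P\ne\mathbb Q .$$
Most kernel tests compare mean embeddings. The Maximum Mean Discrepancy (MMD) [10] does so directly, and its spectrally regularised versions [12, 13] first whiten by a covariance operator. In fixed dimension, both are minimax optimal once a bandwidth or a ridge is tuned [11, 12, 18, 26]. In high dimension the power of MMD deteriorates [23]. At the usual bandwidth, each further moment to be detected costs roughly another factor $d$ in sample size [27]. Sharp results in high dimension mostly concern tests designed for one moment, such as the mean [1, 6] or the covariance [4, 17].

Santoro, Waghmare and Panaretos [25] showed that the covariance embeddings of distinct non-atomic laws define mutually singular Gaussian measures. Santoro and Panaretos [24] turned this "separation of measure phenomenon" into a test, using the relative entropy of the empirical Gaussian embeddings with a ridge $\gamma$. They observed large gains in power for weak signals in high dimension. Their theory does not account for such gains. It requires $\gamma^4n\to\infty$, while their experiments include $\gamma=10^{-7}$ at $n=100$. Moreover, as they point out, their bounds are best when $\gamma$ does not vanish at all. Two questions therefore remain. Does the singularity give a provable advantage over mean embeddings? And how much regularisation does a finite sample need?

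**Contributions.** We answer both questions for the pooled likelihood ratio, in which each sample is compared with the union of the two.

Theorem 3.1 is a finite-sample power bound for an arbitrary kernel and any $\gamma\ge0$. It rests on the observation that the expected log-determinant of a Gram matrix is concave in the sampling distribution. It does not require the empirical covariance embeddings to be consistent.

Theorem 3.2 is the main result. It shows that in high dimension the *unregularised* test attains the minimax rate (Proposition 3.3) against moment differences of every even order at once. Theorem 3.4 shows that tests based on mean embeddings fall short by a power of $d$. For a discrepancy of fixed size in the moments of even order $m$, the worst-case sample sizes are as follows.

| Test | Sample size |
|---|---|
| any test | $\gtrsim d^{m/2}$ |
| kernel likelihood ratio | $\lesssim d^{m/2}$ |
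| spectral MMD, any bandwidth and ridge (variance-calibrated) | $\gtrsim d^{2m/3}$ |
| MMD, any fixed kernel (variance-calibrated) | $\gtrsim d^{m-\varepsilon}$ |

Several ingredients have precedents. The concavity is analogous to that of Poissonised matroid rank functions [7]. Kireeva and Mourrat [16] study when mutual information is a positive semidefinite kernel, and how this bears on concavity. The implicit ridge supplied by the high-order terms of a kernel is known from random matrix theory and regression [8, 9, 19]. We also use the small-ball method [21], and a two-moment analysis of permutation tests in the spirit of [15].

## 2 Background

Let $k$ be a bounded, measurable, positive semidefinite kernel with separable reproducing kernel Hilbert space (RKHS) $\mathcal H$, and write $k_x=k(x,\cdot)$. For kernels and operators, $\preceq$ denotes the positive semidefinite order.

**Kernel Embeddings of Distributions.** The covariance embedding of $\mathbb P$ is $\mathbf S_{\mathbb P}=\int k_x\otimes k_x\,d\mathbb P(x)$. For $\gamma>0$, the regularised relative entropy [22, 24] between the central Gaussian embeddings $\mathcal N(0,\mathbf S_{\mathbb P})$ and $\mathcal N(0,\mathbf S_{\mathbb Q})$ is
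$$\mathfrak T_\gamma(\mathbb P,\mathbb Q)=\tfrac12\operatorname{trace}\big(\mathbf H-\log(\mathbf I+\mathbf H)\big),\qquad \mathbf H=(\mathbf S_{\mathbb Q}+\gamma\mathbf I)^{-1/2}(\mathbf S_{\mathbb P}-\mathbf S_{\mathbb Q})(\mathbf S_{\mathbb Q}+\gamma\mathbf I)^{-1/2}.$$

**Gram Determinants.** Fix $\lambda\ge0$. For a list of points $\mathbf z$ with Gram matrix $K_{\mathbf z}$, put
$$F(\mathbf z)=\log\det(K_{\mathbf z}+\lambda I),$$
$$r_{\mathbf z}(x,y)=k(x,y)-k(x,\mathbf z)(K_{\mathbf z}+\lambda I)^{-1}k(\mathbf z,y),\qquad v_{\mathbf z}(x)=\lambda+r_{\mathbf z}(x,x).$$
The residual kernel $r_{\mathbf z}\preceq k$ is the reproducing kernel for the norm
$$\|f\|_{\mathbf z}^2=\|f\|_{\mathcal H}^2+\lambda^{-1}\sum_if(z_i)^2 .$$
When $\lambda=0$, this means the norm of $\mathcal H$ on the functions that vanish on $\mathbf z$. Taking Schur complements gives
$$F(\mathbf z,x,y)=F(\mathbf z)+\log v_{\mathbf z}(x)+\log v_{\mathbf z}(y)-L_{\mathbf z}(x,y),\tag{1}$$
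where
$$L_{\mathbf z}=-\log(1-\varrho_{\mathbf z}^2)=\sum_{j\ge1}\frac{\varrho_{\mathbf z}^{2j}}j,\qquad \varrho_{\mathbf z}(x,y)=\frac{r_{\mathbf z}(x,y)}{\sqrt{v_{\mathbf z}(x)v_{\mathbf z}(y)}} .$$
By the Schur product theorem, every term of the series is positive semidefinite. Hence
$$L_{\mathbf z}\succeq\varrho_{\mathbf z}^2\succeq0.\tag{2}$$

**Kernel Two Sample Tests.** The unbiased MMD statistic of a kernel $\kappa$ is
$$U_\kappa=\frac1{n(n-1)}\sum_{i\ne j}\big(\kappa(X_i,X_j)+\kappa(Y_i,Y_j)\big)-\frac2{n^2}\sum_{i,j}\kappa(X_i,Y_j).$$
The spectrally regularised statistic of [11, 12] is $U_\kappa$ with
$$\kappa(x,y)=\langle k_x,\varphi(\widehat{\mathbf C})k_y\rangle_{\mathcal H}.\tag{3}$$
Here $\widehat{\mathbf C}$ is a covariance operator estimated from held-out data, and $\varphi$ is a filter such as $t\mapsto(t+\gamma)^{-1}$.

## 3 Kernel Likelihood Testing with an Arbitrary Ridge

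From now on $\lambda=n\gamma\ge0$ and $h=\mathbb P-\mathbb Q$. We assume that:

- **(A0)** $F(Z_1,\dots,Z_j)$ has a finite fourth moment for $j\le n$ and i.i.d. $Z_i\sim(\mathbb P+\mathbb Q)/2$.

This is automatic when $\gamma>0$.

### 3.1 The Two-Sample Test

Let $\mathbb P_n,\mathbb Q_n$ be the empirical measures and $\mathbb M_n$ their average. Consider
$$\mathfrak T_\gamma(\mathbb P_n,\mathbb M_n)+\mathfrak T_\gamma(\mathbb Q_n,\mathbb M_n).$$
This is the kernel version of the classical likelihood ratio for the equality of two covariances [3]. The two terms $\operatorname{trace}\mathbf H$ cancel, and $\log\det(\mathbf I+\mathbf S_{\mathbb P_n}/\gamma)=F(X_1,\dots,X_n)-n\log\lambda$. Up to a function of the pooled sample, the sum therefore equals one half of
$$\Lambda_\gamma=-\log\det(K_{XX}+n\gamma I)-\log\det(K_{YY}+n\gamma I),$$
where $K_{XX},K_{YY}$ are the Gram matrices of the two samples. This expression remains meaningful at $\gamma=0$.

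Let $\Lambda^\pi_\gamma$ be its value after a permutation $\pi$ of the $2n$ observations, and let $\hat p$ be the proportion of permutations with $\Lambda_\gamma^\pi\ge\Lambda_\gamma$. The test rejects when $\hat p\le\alpha$. By exchangeability it has level $\alpha$.

### 3.2 Theoretical Guarantees

For $0\le j\le n-2$, let $\bar L_j=\mathbb E L_{\mathbf z}$, where $\mathbf z$ consists of $j$ draws from $\mathbb Q$ and $n-2-j$ draws from $\mathbb P$, all independent. Define
$$\delta_j=\iint\bar L_j\,dh\,dh\ge0,\qquad w_j=\min(j+1,n-1-j),\qquad\Delta=\sum_jw_j\delta_j .$$
Let $\mathcal C$ be the set of probability measures $\nu\le2(\mathbb P+\mathbb Q)$. Let $V$ be the supremum of $\big(\mathbb E\,L_{Z_3,\dots,Z_n}(Z_1,Z_2)^4\big)^{1/4}$ over independent $Z_i$ with laws in $\mathcal C$.

**Theorem 3.1 (Power at any ridge).** *Assume (A0), with $\gamma\ge0$ and $n\ge2$.*

1. *The map $\Phi(\nu)=\int F\,d\nu^{\otimes n}$ is concave on $\mathcal C$. If $\pi$ moves $s$ observations from each sample to the other, then*
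$$\mathbb E[\Lambda_\gamma-\Lambda_\gamma^\pi]=\sum_j\min(w_j,s,n-s)\,\delta_j\ge0 .$$
2. *If $\Delta>0$, then for a universal constant $C$,*
$$\mathbb E\hat p\le C\Big(\frac{nV}\Delta+\frac{\log^2n}n\Big).$$

The Type II error is at most $\mathbb E\hat p/\alpha$. The likelihood ratio thus behaves much like an MMD whose kernel $\bar L_j$ depends on the unknown distributions.

We now turn to $\mathbb R^d$. Fix $A\ge2$ and $\eta\in(0,1]$, and assume:

- **(A1)** $k(x,y)=\psi(|x-y|^2/d)$, where $\psi(s)=\int e^{-ts}\varpi(dt)$ for a fixed probability measure $\varpi$ on $(0,\infty)$.
- **(A2)** $\mu$ is the law of $x_0+\Gamma\xi$, where $\xi\in\mathbb R^d$ has independent log-concave coordinates with mean $0$ and variance $1$. The matrix $\Sigma=\Gamma\Gamma^\top$ satisfies $\Sigma\succeq I/A$, $\operatorname{trace}\Sigma\le Ad$ and $\|\Sigma\|_{\rm op}\le Ad^{1-\eta}$.
- **(A3)** $\mathbb P$ and $\mathbb Q$ have densities with respect to $\mu$ whose $L^2(\mu)$ norms are at most $A$, and $n\le d^A$.

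The bandwidth in (A1) has the order selected by the median heuristic. We say that $k$ is of *Laplace type* if $\varpi$ dominates a positive multiple of Lebesgue measure on some interval. This includes the Laplacian, Matérn and rational quadratic kernels. We say that $\Sigma$ is *spiked* if at most $A$ of its eigenvalues exceed $2A$. This includes the well-conditioned case. The test does not know $\mu$, and $\mathbb P,\mathbb Q$ need not be smooth, be log-concave or have independent components.

Write $u=dh/d\mu$, and write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ or $L^p(\mu\otimes\mu)$. Let $\mathcal P_m$ be the space of polynomials of degree at most $m$. The standardised discrepancy in the moments of order at most $m$ is
$$D_m=\sup\Big\{\Big(\int\phi\,dh\Big)^2:\phi\in\mathcal P_m,\ \|\phi\|_2\le1\Big\}.$$
For example, if $\mu$ is Gaussian and $\mathbb P,\mathbb Q$ have equal means, then $D_2=\frac12\|\Sigma^{-1/2}(\Sigma_{\mathbb P}-\Sigma_{\mathbb Q})\Sigma^{-1/2}\|_{\rm HS}^2$. Let $D_m^\circ\le D_m$ be the same supremum over polynomials that are multilinear in $\xi$. For $n\ge\sqrt d$, let $\gamma_*$ be the smallest of the numbers $d^{-1/2},d^{-3/2},\dots$ that is at least $1/n$.

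**Theorem 3.2 (Optimality without regularisation).** *Assume (A1)–(A3), and fix $m\ge1$ and $\alpha,\delta\in(0,1)$. Let $D=D_m^\circ$. If $k$ is of Laplace type and $\Sigma$ is spiked, one may instead take $D=D_m$. There are $C$ and $d_0$, depending only on $A,\eta,m,\psi,\alpha,\delta$, with the following property. If $d\ge d_0$, $D\ge\|u\|_2^2/A$ and*
$$D\ge C\,\frac{d^{m/2}}n,\tag{4}$$
*then the test has power at least $1-\delta$ in each of these cases:*

1. *$\Sigma$ is spiked, $m$ is even and $0\le\gamma\le d^{-m/2}$;*
2. *$\Sigma$ is spiked, $m$ is arbitrary and $\gamma=\gamma_*$;*
3. *$\Sigma$ is any matrix allowed by (A2), $m$ is even and $\gamma=d^{-m/2}$.*

*For $\gamma=0$, the conclusion holds for every $m$ and every $\Sigma$ in (A2) if $d^{m/2}$ is replaced by $d^{(m+1)/2}$ in (4).*

Neither $\gamma=0$ nor $\gamma=\gamma_*$ depends on $m$, so no aggregation over ridges is needed. The condition $D\ge\|u\|_2^2/A$ asks that a fixed fraction of the discrepancy be visible in the moments considered. The rate cannot be improved, even when $\mu$ and $\mathbb Q$ are known.

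**Proposition 3.3 (Lower bound).** *Let $\mu=\mathbb Q=\mathcal N(0,I_d)$, $m\ge1$ and $\varepsilon>0$. There are $A=A(m)$ and $c=c(m,\varepsilon)>0$ such that, for large $d$, every level-$\alpha$ test has power at most $\alpha+\varepsilon$ against some $\mathbb P\le2\mu$ satisfying*
$$D_m^\circ\ge\|u\|_2^2/A\qquad\text{and}\qquad D_m^\circ\ge c\min(1,d^{m/2}/n).$$

**Remark (The role of separation of measure).** As $\gamma$ decreases, an effective dimension $\Theta$ grows, and the noise level $nV$ is bounded by $C\Theta/n$ (Lemma A.1). For a whitened mean embedding, the signal stays below a $\chi^2$-type divergence, so added noise is not compensated. For the likelihood ratio, the proof gives $\Delta\ge c\,\Theta\,d^{-m/2}D$ in cases 1–3. The growth of the signal with $\Theta$ is a finite-sample counterpart of the singularity in [25]. The two factors $\Theta$ cancel, which is why the ridge can be dropped.

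### 3.3 Comparison with Mean Embeddings

Let $\mu=\mathcal N(0,\Sigma)$, where $\Sigma$ is diagonal, its last $\ell$ entries equal $\sigma^2$ and the others equal $1$. Consider
$$\mathbb P=(1+\chi/2)\mu,\qquad\mathbb Q=(1-\chi/2)\mu,\qquad\chi(x)=\operatorname{sign}(x_1\cdots x_m).\tag{5}$$
Here $\|u\|_2=1$ and $D_m^\circ\ge(2/\pi)^m$. Let $\mathrm{sd}_0$ be the standard deviation of $U_\kappa$ when both samples come from $(\mathbb P+\mathbb Q)/2$. Along a sequence $n,d\to\infty$, we say that $\kappa$ *fails* if, under the alternative,
$$\mathbb EU_\kappa=o(\mathrm{sd}_0)\qquad\text{and}\qquad\limsup\Pr(U_\kappa>z\,\mathrm{sd}_0)\le\frac1{1+z^2}\quad\text{for all }z>0 .$$

**Theorem 3.4 (Polynomial separation).** *Fix $m\ge1$ and $\eta\in(0,1)$. All kernels and filters below may depend on $n$ and $d$.*

1. *Let $\ell=4m+3$, $\sigma^2=d^{1-\eta}$ and $n=o(d^{m(1-\eta)})$. Every bounded measurable positive semidefinite kernel fails on some rotation of the pair (5). For radial kernels no rotation is needed.*
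2. *Let $\ell=\lfloor d^{2/3}\rfloor$, $\sigma^2=d^{1/3}$ and $n=o(d^{2m/3})$. Let $k$ be any scale mixture of Gaussian kernels, $\varphi$ any positive non-increasing filter, and $\widehat{\mathbf C}\succeq0$ any operator of rank at most $2n$ that is independent of the test samples. Conditionally on $\widehat{\mathbf C}$, the kernel (3) fails on the pair (5).*

For even $m$, Theorem 3.2 shows that the likelihood ratio test detects both pairs, in every rotation, with $n=Cd^{m/2}$. It does so with $\gamma=0$ in part 1 and with $\gamma=d^{-m/2}$ in part 2. Any kernel in (A1) can be used, the Gaussian included.

**Remark (Scope).** We do not analyse the one-sided statistic $\mathfrak T_\gamma(\mathbb P_n,\mathbb Q_n)$ of [24], unequal sample sizes, or a bandwidth estimated from the test data. The power bound in Theorem 3.4 concerns thresholds proportional to the null standard deviation, and we do not prove it for permutation thresholds. Among data-dependent kernels, it covers only those of the form (3).

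### 3.4 Implementation

Each permutation requires two Cholesky factorisations of order $n$. One may draw $B\ge2/\alpha$ random permutations and use the p-value $(1+B')/(1+B)$, where $B'$ counts those with $\Lambda^\pi_\gamma\ge\Lambda_\gamma$. The level is preserved. Acceptance forces $B'>\alpha B/2$, so the Type II error is at most $2\mathbb E\hat p/\alpha$ and Theorem 3.2 still applies.

## Appendix A. Proofs

### Proofs of main results

**Proof of Theorem 3.1.** *Step 1: the mean.* Let $\nu_0,\nu_1\in\mathcal C$ and $\nu_t=(1-t)\nu_0+t\nu_1$. Since $\nu_1-\nu_0$ has mass zero, (1) and (2) give
$$\frac{d^2}{dt^2}\Phi(\nu_t)=-n(n-1)\,\mathbb E_{\mathbf z\sim\nu_t^{\otimes(n-2)}}\iint L_{\mathbf z}\,d(\nu_1-\nu_0)^{\otimes2}\le0.\tag{6}$$
Let $f_j$ be the expectation of $F$ at $j$ draws from $\mathbb Q$ and $n-j$ draws from $\mathbb P$. Let $g_j(x)$ be its expectation at the point $x$, together with $j$ draws from $\mathbb Q$ and $n-1-j$ draws from $\mathbb P$. Again by (1),
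$$f_{j+2}-2f_{j+1}+f_j=-\delta_j,\qquad g_{j+1}-g_j=\text{const}+\int\bar L_j(\cdot,y)\,dh(y).\tag{7}$$
Put $W=\Lambda_\gamma-\Lambda_\gamma^\pi$. Then $\mathbb EW=f_s+f_{n-s}-f_0-f_n$. For $s\le n/2$ this equals $\sum_{i<s}\sum_{j=i}^{n-2-i}\delta_j$. Part 1 follows, by symmetry between $s$ and $n-s$.

*Step 2: first-order terms.* For part 2 we may assume that $n$ is large. We claim that for $n/4\le j\le3n/4$,
$$\operatorname{Var}_{\mathbb P}(g_j-g_0)\le C\big(V\Delta+\Delta^2n^{-2}\log^2n\big).\tag{8}$$
Write $[f]=\inf_{c\in\mathbb R}\|f-c\|_{L^4(\mathbb P)}$. The Cauchy–Schwarz inequality for the form $\bar L_l$, followed by Hölder's inequality, gives
$$\Big(\iint\bar L_l(x,y)f(x)\,d\mathbb P(x)\,dh(y)\Big)^2\le V\|f\|_{L^{4/3}(\mathbb P)}^2\,\delta_l .$$
By (7) and duality, $[g_{l+1}-g_l]^2\le V\delta_l$. Hence for $i<j$,
$$[g_j-g_i]^2\le V\Delta\sum_{i\le l<j}w_l^{-1}.$$
The sum is at most $C\log n$, and it is at most $C$ if $i,j\in[n/8,7n/8]$. Let $\bar g=\mathbb Eg_J$ with $J\sim\mathrm{Bin}(n-1,1/2)$. Since $J$ leaves that interval with probability $O(1/n)$,
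$$[g_j-\bar g]^2\le CV\Delta,\qquad[\bar g-g_0]^2\le CV\Delta\log n.\tag{9}$$

To remove the last logarithm, we adapt the usual proof of co-coercivity for gradients of smooth convex functions. Put $\mathbb M=(\mathbb P+\mathbb Q)/2$. By concavity,
$$\mathcal B(\nu):=\Phi(\mathbb M)+n\int\bar g\,d(\nu-\mathbb M)-\Phi(\nu)\ge0\qquad(\nu\in\mathcal C).$$
Also $\mathcal B(\mathbb P)+\mathcal B(\mathbb Q)=\mathbb E[f_S+f_{n-S}]-f_0-f_n\le\Delta$, with $S\sim\mathrm{Bin}(n,1/2)$. Thus $\mathcal B(\mathbb P)\le\Delta$.

Let $e$ be the function $\bar g-g_0$ centred under $\mathbb P$. Let $e_\tau$ be $e$ clipped to $[-\tau,\tau]$, where $\tau=nV$. Write $\mathbb Pf=\int f\,d\mathbb P$ and take
$$\nu=\Big(1-\frac{e_\tau-\mathbb Pe_\tau}{2\tau}\Big)\mathbb P\in\mathcal C.$$
Taylor's formula at $\mathbb P$, together with (6), yields
$$0\le\mathcal B(\nu)\le\Delta-\frac n{2\tau}\mathbb P(ee_\tau)+\frac{n^2V}{8\tau^2}\mathbb Pe_\tau^2\le\Delta-\frac3{8V}\mathbb Pe_\tau^2 .$$
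Since $\mathbb Pe^2\le\mathbb Pe_\tau^2+\tau^{-2}\mathbb Pe^4$, this and (9) prove (8).

*Step 3: the variance.* Fix $\pi$ with $n/4\le s\le3n/4$, so that $\mathbb EW\ge\Delta/2$. Let $Z_1,\dots,Z_{2n}$ be the observations, and let $E_i$ integrate out $Z_i$. The Hoeffding decomposition gives
$$\operatorname{Var}W\le\sum_i\operatorname{Var}\mathbb E[W\mid Z_i]+\sum_{i<j}\mathbb E\big((I-E_i)(I-E_j)W\big)^2 .$$
Up to a constant, $\mathbb E[W\mid X_i]$ is $(g_s-g_0)(X_i)$ or $(g_{n-s}-g_0)(X_i)$, so (8) applies. The $Y_i$ are treated symmetrically.

Next, $W$ is a signed sum of four values of $F$. By (1), a double difference of any one of them has $L^2$ norm at most $V$. Therefore
$$\operatorname{Var}W\le C\big(nV\Delta+\Delta^2n^{-1}\log^2n+n^2V^2\big).$$
We may assume $nV\le\Delta$. Chebyshev's inequality then bounds $\Pr(W\le0)$ by $C(nV/\Delta+n^{-1}\log^2n)$. Finally, a uniform permutation has $s\notin[n/4,3n/4]$ with probability $O(1/n)$. ∎

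**Conventions for Theorem 3.2 and all lemmas.** We translate the data and divide them by $\sqrt d$. Thus $k(x,y)=\psi(|x-y|^2)$, and $\mu$ has mean zero and covariance $\Sigma/d$. We take $d$ large. Constants $c,C$ depend only on $A,\eta,\psi$ and on fixed degrees and exponents, and $M$ denotes an arbitrarily large fixed exponent.

Laws in $\mathcal C$ have densities of $L^2(\mu)$ norm at most $4A$. So for a function $f$ of one or two independent observations with such laws, $\mathbb E|f|\le C\|f\|_2$. We use this without comment, along with two published facts.

- **(LC1)** [5] Under any log-concave probability measure, a non-zero polynomial $f$ of degree at most $j$ satisfies $\|f\|_p\le C_{j,p}\|f\|_1$ and $\Pr(|f|\le\varepsilon\|f\|_2)\le C_j\varepsilon^{1/j}$.
- **(LC2)** [2, 20] A log-concave density on $\mathbb R$ with mean $0$ and variance $1$ is at most $1$, and is bounded below by a universal positive constant on $[-1/9,1/9]$. It satisfies a Poincaré inequality with a universal constant.

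In particular, $\operatorname{Var}(\xi^\top B\xi)\le C\|B\|_{\rm HS}^2$ for every matrix $B$. Since $\operatorname{trace}\Sigma^2\le A^2d^{2-\eta}$, setting $s_0=\operatorname{trace}\Sigma/d\in[1/A,A]$ we get
$$\big\||x|^2-s_0\big\|_p+\|\langle x,y\rangle\|_p\le C_p\,d^{-\eta/2}.\tag{10}$$

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $2A$. Its rank is at least $d/2$, so $\operatorname{trace}\Pi\Sigma\asymp d$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of the integral operator of $k$ on $L^2(\mu)$. They sum to $1$. Put
$$N=\frac n{1+\lambda},\qquad\Theta=1+\sum_i\min(N\kappa_i,1)^2,\qquad\theta_a=\frac{Nd^{a/2}}{N+d^a}.$$
We assume $n\ge4$, $\gamma\le1$ and $N\ge1$, as is the case in Theorem 3.2. Lemmas A.3–A.7 are proved under *Auxiliary results*.

**Lemma A.1 (Noise).** $V\le C\Theta/n^2$.

*Proof.* Let $\mathbf z$ consist of $n'=n-2$ independent points with laws in $\mathcal C$, and let $\bar\nu$ be the average of these laws. Put
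$$\zeta=\sqrt{n'}\sup_{\|f\|_{\mathcal H}\le1}\Big(\int|f|\,d\bar\nu-\frac1{n'}\sum_i|f(z_i)|\Big)\ge0 .$$
Symmetrisation and contraction give $\mathbb E\zeta\le2$. McDiarmid's inequality then bounds every moment of $\zeta$ by a constant.

By the definition of $\|\cdot\|_{\mathbf z}$, we have $\frac1{n'}\sum_i|f(z_i)|\le\sqrt{\lambda/n'}\,\|f\|_{\mathbf z}$. So Lemma A.7(1) gives
$$\|f\|_2\le C(1+\zeta)N^{-1/2}\|f\|_{\mathbf z}.$$
The integral operator of $r_{\mathbf z}$ on $L^2(\mu)$ therefore has norm at most $C(1+\zeta)^2/N$. Its $i$-th eigenvalue is also at most $\kappa_i$, because $r_{\mathbf z}\preceq k$. Hence
$$\|r_{\mathbf z}\|_2^2\le C(1+\zeta)^4\,\Theta/N^2.$$
By Lemma A.7(2), the same bound holds for $\|r_{\mathbf z}\|_{16}^2$.

Now split according to whether the full list of $n$ points is regular, in the sense of Lemma A.6. Parts (1), (2) and (4) of that lemma give
$$\mathbb EL^4\le C(1+\lambda)^{-8}\,\mathbb E\|r_{\mathbf z}\|_{16}^8+d^{-M}\le C(\Theta/n^2)^4.\qquad∎$$

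**Lemma A.2 (Signal).** *Let $D\ge\|u\|_2^2/A$ be as in Theorem 3.2. Fix an integer $i\ge0$, and put $a=\lfloor m/2\rfloor+i$ and $b=\lceil m/2\rceil+i$. Then*
$$\Delta\ge c\,D\,d^{-m/2}\,\theta_a\theta_b .$$

*Proof.* Choose $\phi$ attaining the supremum that defines $D$, with $\|\phi\|_2=1$ and $\int\phi\,dh=\sqrt D$. We construct a function of two variables that has small norm and whose diagonal is nearly proportional to $\phi$.

*Step 1: construction.* Define
$$\omega(x,y)=\frac{d\,\langle x,\Pi y\rangle}{\operatorname{trace}\Pi\Sigma}\quad\text{if }D=D_m^\circ,\qquad\qquad\omega(x,y)=1-\frac{d\,|\Pi(x-y)|^2}{2\operatorname{trace}\Pi\Sigma}\quad\text{if }D=D_m .$$
Let $|\cdot|_*$ denote the Euclidean norm of the coefficients of a polynomial. In the second case we write $|\Pi x|^2=s-|(I-\Pi)x|^2$ and count $s=|x|^2$ as an additional variable, and likewise for $y$. In that case $\operatorname{rank}(I-\Pi)\le A$. So in both cases,
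$$\|\omega\|_p\le C_pd^{-1/2},\qquad|\omega|_*\le Cd^{1/2},\qquad|\omega(\cdot,y)|_*\le C(1+|y|^2).$$
Take the polynomials $B_l$ from Lemma A.4 and the function $g$ from Lemma A.5, and set
$$G=\sum_lG_l,\qquad G_l(x,y)=g(x)g(y)\,\omega(x,y)^{i+l}B_l(x,y).$$
In the first case only $l=0$ occurs, and in the second $\omega(x,x)=1$. In both cases, therefore,
$$G(x,x)=g(x)^2\,\omega(x,x)^i\,\phi(x).$$
We have $B_l\in\mathcal P_{a-i-l}\otimes\mathcal P_{b-i-l}$ and $\|B_l\|_2^2\le Cd^l$. Lemmas A.3 and A.5 compare Hilbert norms, so they also apply to tensor products. Together with (LC1) they give, for independent $Z,Z'$ with laws in $\mathcal C$,
$$\|G_l\|_{\mathcal H\otimes\mathcal H}^2\le Cd^{a+b-i},\qquad\mathbb EG_l(Z,Z')^2\le Cd^{-i},$$
$$\mathbb E\|G_l(\cdot,Z)\|_{\mathcal H}^2\le Cd^{a-i},\qquad\mathbb E\|G_l(Z,\cdot)\|_{\mathcal H}^2\le Cd^{b-i}.$$
Also $\mathbb EG(Z,Z)^2\le C$.

Fix $j$, and let $\mathbf z$ be the random list that defines $\bar L_j$. Put
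$$\|f\|_\sharp^2=\|f\|_{\mathcal H}^2+(1+\lambda)^{-1}\sum_qf(z_q)^2,$$
and use the same symbol for the tensor product norm. Expanding that norm and inserting the five bounds above,
$$\mathbb E\|G\|_\sharp^2\le Cd^{-i}(N+d^a)(N+d^b)=C\,\frac{N^2d^{m/2}}{\theta_a\theta_b}.\tag{11}$$

*Step 2: duality.* Let $E=\{x:(\mathbf z,x)\text{ is regular}\}$. By Lemma A.6(1) and Markov's inequality, with probability at least $1/2$ the list $\mathbf z$ is regular, $\mu(E^c)\le d^{-2M}$, and $\|G\|_\sharp^2$ is at most four times the bound (11). Fix such a list and omit it from subscripts where convenient.

Let $\tilde G=(\mathbf U\otimes\mathbf U)G$, with $\mathbf U$ from Lemma A.6(3). Then $\|\tilde G\|_{\mathbf z}\le C\|G\|_\sharp$, and $|\tilde G(x,x)-G(x,x)|\le Cd^{-M}\|G\|_\sharp$ on $E$. The reproducing property reads $\tilde G(x,x)=\langle\tilde G,r(x,\cdot)\otimes r(x,\cdot)\rangle_{\mathbf z}$. It gives
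$$|\tilde G(x,x)|\le\|\tilde G\|_{\mathbf z}\,v(x),\qquad\Big|\int\frac{\tilde G(x,x)}{v(x)}\,dh(x)\Big|\le\|\tilde G\|_{\mathbf z}\Big(\iint\varrho^2\,dh\,dh\Big)^{1/2}.$$
We use the first inequality on $E^c$, and $v\ge c$ on $E$, to obtain
$$\Big(\iint\varrho^2\,dh\,dh\Big)^{1/2}\ge\frac{c\,\big|\int w\phi u\,d\mu\big|}{(1+\lambda)\|G\|_\sharp}-Cd^{-M}\|u\|_2,\tag{12}$$
where
$$w(x)=\mathbf 1_E(x)\,\frac{1+\lambda}{v(x)}\,g(x)^2\,\omega(x,x)^i .$$

*Step 3: the weight $w$ is nearly constant.* We can write $r(x,y)=\langle k_x,\mathbf Bk_y\rangle_{\mathcal H}$ with $0\preceq\mathbf B\preceq\mathbf I$. Hence
$$|r(x,x)-r(y,y)|\le2\big(2-2\psi(|x-y|^2)\big)^{1/2}.$$
So for every $\varepsilon>0$, the function $x\mapsto r(x,x)$ is uniformly within $\varepsilon$ of a Lipschitz function whose constant depends only on $\varepsilon$ and $\psi$. By (LC2) and tensorisation, $\mu$ has Poincaré constant at most $Cd^{-\eta}$. Thus $\operatorname{Var}_\mu v\to0$ as $d\to\infty$, uniformly in $\mathbf z$.

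In addition, $c\le v/(1+\lambda)\le1$ on $E$. The function $g$ is within $o(1)$ of a constant of order one in every $L^p$, by (10). Also $\omega(x,x)\to1$ in every $L^p$. It follows that $\|w-\bar w\|_4=o(1)$ for some constant $\bar w\ge c$. Since $\|u\|_2^2\le AD$,
$$\int w\phi u\,d\mu\ge\bar w\sqrt D-\|w-\bar w\|_4\|\phi\|_4\|u\|_2\ge c\sqrt D .$$
Insert this and (11) into (12), with $M$ large. On an event of probability at least $1/2$ we obtain
$$\iint\varrho^2\,dh\,dh\ge c\,n^{-2}D\,d^{-m/2}\,\theta_a\theta_b.$$
By (2), every $\delta_j$ is at least half of this bound. Finally, $\sum_jw_j\ge cn^2$. ∎

**Proof of Theorem 3.2.** Since $D\le4A^2$, condition (4) with $C\ge4A^2$ forces $n\ge d^{m/2}$. Lemma A.6(4) verifies (A0). By Lemmas A.1 and A.2,
$$\frac{nV}\Delta\le C\,\frac{d^{m/2}}{nD}\cdot\frac\Theta{\theta_a\theta_b}$$
for every pair $(a,b)$ allowed in Lemma A.2. By Theorem 3.1, it remains to bound the last factor.

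Let $j$ be the integer with $d^j\le2N<d^{j+1}$, so that $0\le j\le A+1$. Then $\theta_j^2\asymp d^j$ and $\theta_{j+1}^2\asymp N^2d^{-j-1}$. We always have $\Theta\le1+N$. If $\Sigma$ is spiked, Lemma A.7(3) gives
$$\Theta\le C(\theta_j^2+\theta_{j+1}^2).$$

In case 1, $2N\ge d^{m/2}$, so $j\ge m/2$. Both $(j,j)$ and $(j+1,j+1)$ are allowed, and one of them gives $\Theta\le C\theta_a\theta_b$.

In case 2, $\gamma_*=d^{-j-1/2}$ and $N\asymp d^{j+1/2}$, so $\theta_j\asymp\theta_{j+1}$. Since $d^{m/2}\le n<d^{j+3/2}$, we have $m\le2j+2$. Take $(j,j+1)$ for odd $m$ and $(j+1,j+1)$ for even $m$.

In case 3, $N\asymp d^{m/2}\asymp\theta_{m/2}^2$. Take $a=b=m/2$.

For the last assertion, $\gamma=0$ gives $N=n\ge d^{m/2}$, so $j\ge\lfloor m/2\rfloor$. Moreover
$$\max(\theta_j^2,\theta_{j+1}^2)\ge\theta_j\theta_{j+1}\ge cN/\sqrt d.$$
For either parity of $m$, some allowed pair therefore has $\Theta\le C\sqrt d\,\theta_a\theta_b$. ∎

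The next two proofs use the original, unscaled coordinates.

**Proof of Proposition 3.3.** We use the standard mixture argument [14]. Let $K=\binom dm$ and $\mathbf a\sim\mathcal N(0,I_K)$, and set
$$f_{\mathbf a}=K^{-1/2}\sum_{|S|=m}a_S\prod_{i\in S}x_i,\qquad b_{\mathbf a}=\tanh f_{\mathbf a}-\int\tanh f_{\mathbf a}\,d\mu,\qquad\mathbb P_{\mathbf a}=(1+\rho b_{\mathbf a})\mu,$$
with $0<\rho\le1/2$. Note that $\|b_{\mathbf a}\|_2\le1$.

With probability tending to one, $\|f_{\mathbf a}\|_2\in[1/2,2]$. On that event, (LC1) gives $\int b_{\mathbf a}f_{\mathbf a}\,d\mu=\int f_{\mathbf a}\tanh f_{\mathbf a}\,d\mu\ge c$. Hence $D_m^\circ\ge c\rho^2\ge c\|u\|_2^2$.

For fixed $\mathbf a'$, the function $\mathbf a\mapsto\int b_{\mathbf a}b_{\mathbf a'}\,d\mu$ is odd and $K^{-1/2}$-Lipschitz. Taking $\mathbf a'$ to be an independent copy of $\mathbf a$, Gaussian concentration gives
$$1+\chi^2\big(\mathbb E\,\mathbb P_{\mathbf a}^{\otimes n}\,\big\|\,\mu^{\otimes n}\big)=\mathbb E\Big(1+\rho^2\int b_{\mathbf a}b_{\mathbf a'}\,d\mu\Big)^n\le e^{n^2\rho^4/(2K)} .$$
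Let $\rho^2$ be a small multiple of $\min(1,d^{m/2}/n)$. The average power of any level-$\alpha$ test is then at most $\alpha+\varepsilon/2$. Restricting to the event above proves the claim. ∎

**Proof of Theorem 3.4.** Let $\kappa^c\succeq0$ be $\kappa$ centred under $\mu$ in both arguments, so that $U_\kappa=U_{\kappa^c}$. We have $h=\chi\mu$ and $\mathbb P+\mathbb Q=2\mu$. The Hoeffding decomposition gives
$$\mathbb EU_\kappa=\iint\kappa^c\,dh\,dh,\qquad\mathrm{sd}_0^2\ge\frac{8\|\kappa^c\|_2^2}{n^2},\qquad\operatorname{Var}U_\kappa\le\frac{8\|\kappa^c\|_2^2}{n(n-1)}+\frac8n\Big\|\int\kappa^c(\cdot,y)\,dh(y)\Big\|_2^2 .$$
By positivity, the last squared norm is at most $\|\kappa^c\|_2\,\mathbb EU_\kappa$. Suppose that
$$n\,\mathbb EU_\kappa=o(\|\kappa^c\|_2).\tag{13}$$
Then $\mathbb EU_\kappa=o(\mathrm{sd}_0)$ and $\operatorname{Var}U_\kappa\le(1+o(1))\,\mathrm{sd}_0^2$, so $\kappa$ fails by Cantelli's inequality. It therefore suffices to prove (13).

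*Part 1.* Suppose first that $\kappa$ is invariant under $O(d)$, and hence a function of $|x|$, $|y|$ and $\langle x,y\rangle$. Let $x,y\sim\mu$ be independent, and let $x'',y''$ denote their last $\ell$ coordinates. Let $\mathcal F_0$ be generated by $|x''|$, $|y''|$, the absolute values of the first $m$ coordinates of $x$ and $y$, and all their remaining coordinates. Let $\mathcal F$ be generated by $\mathcal F_0$ and $\langle x,y\rangle$.

The centring terms of $\kappa$ are $\mathcal F_0$-measurable by symmetry, so $\kappa^c(x,y)$ is $\mathcal F$-measurable. Consequently
$$\mathbb EU_\kappa\le\|\kappa^c\|_2\,\big\|\mathbb E[\chi(x)\chi(y)\mid\mathcal F]\big\|_2 .$$
Given $\mathcal F_0$, the product $\langle x,y\rangle$ is an affine function of $T+\sum_{i\le m}\varepsilon_it_i$. Here:

- the $\varepsilon_i=\operatorname{sign}(x_iy_i)$ are independent uniform signs, with product $\chi(x)\chi(y)$;
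- $t_i=|x_iy_i|/(|x''||y''|)$;
- $T$ is the cosine of the angle between $x''$ and $y''$. It is independent of the signs and has density $f(t)\propto(1-t^2)_+^{2m}$.

The second moment of $\mathbb E[\chi(x)\chi(y)\mid\mathcal F]$ given $\mathcal F_0$ is thus
$$\int\frac{\big(\mathbb E_\varepsilon[\varepsilon_1\cdots\varepsilon_m\,f(t-\sum_i\varepsilon_it_i)]\big)^2}{\mathbb E_\varepsilon f(t-\sum_i\varepsilon_it_i)}\,dt .$$
Put $\bar t=\sum_it_i$, and suppose $\bar t\le1/4$. The numerator is the square of an $m$-th order difference, and $|f^{(m)}|^2\le Cf$. So it is at most $C\bar t^{\,2m}\sup_{[t-\bar t,t+\bar t]}f$. The denominator is at least $2^{-m}\max f(t\pm\bar t)$. This maximum is comparable to the supremum, because $f$ is unimodal and bounded below on $[-1/2,1/2]$.

The integral is therefore at most $C\bar t^{\,2m}$. The same bound holds when $\bar t>1/4$, since the integral never exceeds $1$. As $\ell>2m$, we have $\mathbb E\bar t^{\,2m}\le C\sigma^{-4m}$. Hence
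$$\mathbb EU_\kappa\le C\sigma^{-2m}\|\kappa^c\|_2.\tag{14}$$

For general $\kappa$, let $\kappa_O(x,y)=\kappa(Ox,Oy)$, and apply (14) to the Haar average of $\kappa_O$. The left side of (14) is linear in the kernel and the right side is convex. So (14) holds for some $\kappa_O$, that is, for $\kappa$ on a rotated pair. This gives (13).

*Part 2.* Normalise $\varphi(0)=1$. Then $0\preceq\kappa\preceq k$, and $k-\kappa$ has rank at most $2n$. Write $k(x,y)=\int e^{-t|x-y|^2}\varpi(dt)$, where $\varpi$ is now arbitrary.

The functions $\chi_S=\prod_{i\in S}\operatorname{sign}x_i$, for $S\neq\emptyset$, are orthonormal and centred. By sign symmetry, the matrix of the integral operator of $k$ in this system is diagonal. Its entries are
$$e_S=\int\mathbb E\big[e^{-t|x-y|^2}\big]\prod_{i\in S}\tau(t\Sigma_{ii})\,\varpi(dt),\qquad\tau(t)=\frac2\pi\arcsin\frac{2t}{1+2t}\asymp\min(t,1).$$
Indeed, tilting two independent standard Gaussians by $e^{-t(\xi-\xi')^2}$ gives them correlation $2t/(1+2t)$, and $\tau(t)$ is then the mean of the product of their signs. In particular, $\mathbb EU_\kappa\le e_0:=e_{\{1,\dots,m\}}$.

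For any family $\mathcal S$ of non-empty sets, compress $\kappa^c$ to the span of the corresponding $\chi_S$. The Eckart–Young theorem gives
$$\|\kappa^c\|_2^2\ge(|\mathcal S|-2n)\min_{S\in\mathcal S}e_S^2 .$$
If at least half of $e_0$ comes from $t\le\sigma^{-2}$, let $\mathcal S$ consist of the $m$-subsets of the last $\ell$ indices. Then $e_S\ge c\sigma^{2m}e_0$ and $|\mathcal S|\asymp d^{2m/3}$. Otherwise let $\mathcal S$ consist of their $2m$-subsets. Then $e_S\ge ce_0$ and $|\mathcal S|\asymp d^{4m/3}$. In both cases $\|\kappa^c\|_2\ge cd^{2m/3}e_0$, which gives (13). ∎

### Auxiliary results

We return to the scaled coordinates. Recall that $|f|_*$ is the Euclidean norm of the coefficients of $f$. A monomial of degree $j$ is a product of two monomials in at most $2^j$ ways. So $|ff'|_*\le C|f|_*|f'|_*$ for polynomials of bounded degree, in any number of variables.

For a multi-index $\beta$, let $H_\beta$ be the product of the monic orthogonal polynomials of degrees $\beta_i$ in the variables $\xi_i$. By (LC1) and (LC2), the $L^2$ norm and the coefficient norm are uniformly equivalent on polynomials of bounded degree in a single $\xi_i$. In particular, $\|H_\beta\|_2\asymp1$ for bounded $|\beta|$.

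**Lemma A.3.** *If $f\in\mathcal P_a$, then $|f|_*^2\le Cd^a\|f\|_2^2$.*

*Proof.* Let $\operatorname{Var}_i$ denote the variance in $\xi_i$ alone. The norm equivalence gives
$$\mathbb E|\nabla_\xi f|^2\le C\sum_i\mathbb E\operatorname{Var}_if\le Ca\|f\|_2^2,$$
because each $H_\beta$ in the expansion of $f$ involves at most $a$ variables. Iterating, and using $x=\Gamma\xi/\sqrt d$ with $\Sigma\succeq I/A$, we get $\mathbb E|\nabla_x^jf|^2\le Cd^j\|f\|_2^2$ in Frobenius norm.

By Markov's inequality, some point $x_*$ has $|x_*|\le C$ and $|\nabla^jf(x_*)|^2\le Cd^a\|f\|_2^2$ for all $0\le j\le a$. Taylor expansion about $x_*$ gives the same bounds at the origin. ∎

**Lemma A.4.** *If $\phi\in\mathcal P_m$, there are $B_l\in\mathcal P_{\lfloor m/2\rfloor-l}\otimes\mathcal P_{\lceil m/2\rceil-l}$, for $0\le l\le\lfloor m/2\rfloor$, with*
$$\sum_lB_l(x,x)=\phi(x),\qquad\|B_l\|_2\le Cd^{l/2}\|\phi\|_2 .$$
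*If $\phi$ is multilinear in $\xi$, only $B_0$ is needed.*

*Proof.* We use induction on $m$, the cases $m\le1$ being trivial. Write $\phi=\sum c_\beta H_\beta$. For $|\beta|=m$, list the indices of $\beta$ in increasing order with multiplicity, and cut the list after $\lfloor m/2\rfloor$ terms. This gives $\beta=\beta'+\beta''$, where the two parts share at most one index. Put
$$B=\sum_{|\beta|=m}c_\beta\,H_{\beta'}\otimes H_{\beta''}.$$
By orthogonality, $\|B\|_2\le C\|\phi\|_2$.

The difference $H_{\beta'}H_{\beta''}-H_\beta$ vanishes unless an index $i$ is shared. In that case $\beta_i\ge2$, and the difference is a combination, with bounded coefficients, of the $H_{\tilde\beta}$ obtained by lowering $\beta_i$. The pair $(\tilde\beta,i)$ determines $\beta$. For a given $\tilde\beta$, there are at most $m$ indices with $\tilde\beta_i\ge1$. There are at most $d$ indices with $\tilde\beta_i=0$, and these occur only when $|\tilde\beta|\le m-2$.

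By the Cauchy–Schwarz inequality, $\phi(x)-B(x,x)=\phi_1(x)+\phi_2(x)$, where
$$\phi_1\in\mathcal P_{m-1},\quad\|\phi_1\|_2\le C\|\phi\|_2,\qquad\phi_2\in\mathcal P_{m-2},\quad\|\phi_2\|_2\le C\sqrt d\,\|\phi\|_2 .$$
Apply the induction hypothesis to both, shifting $l$ by one for $\phi_2$. If $\phi$ is multilinear, then so is $\phi_1$, and $\phi_2=0$. ∎

**Lemma A.5.** *There is a fixed bounded, positive, Lipschitz function $g$ of $|x|^2$ such that every polynomial $f$ of degree $j$ satisfies*
$$\|fg\|_{\mathcal H}^2\le C^{j+1}j!\,|f|_*^2,$$
*with $C$ independent of $j$. If $k$ is of Laplace type, then $\|fg\|_{\mathcal H}\le C_j|f|_*$ also holds for polynomials of degree $j$ in $(x,s)$, evaluated at $s=|x|^2$.*

*Proof.* The kernel has the expansion
$$k(x,y)=\int\sum_\beta\frac{(2t)^{|\beta|}}{\beta!}\,x^\beta e^{-t|x|^2}\,y^\beta e^{-t|y|^2}\,\varpi(dt).\tag{15}$$
Fix $\mathcal I=[t_0,t_1]\subset(0,\infty)$ with $\varpi(\mathcal I)>0$. For bounded $\vartheta$ and $f=\sum f_\beta x^\beta$, the feature map in (15) gives
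$$\Big\|f\int_{\mathcal I}\vartheta(t)e^{-t|\cdot|^2}\varpi(dt)\Big\|_{\mathcal H}^2\le\|\vartheta\|_\infty^2\sum_\beta\frac{\beta!\,f_\beta^2}{(2t_0)^{|\beta|}}.\tag{16}$$
Taking $\vartheta=1$ proves the first claim.

For a kernel of Laplace type, choose $\mathcal I$ on which $\varpi\ge c\,dt$. Let $g=\int\vartheta_0(t)e^{-ts}dt$, where $\vartheta_0\ge0$ is a smooth bump supported inside $\mathcal I$. Integration by parts gives $s^lg=\int\vartheta_0^{(l)}(t)e^{-ts}dt$. The measure $\vartheta_0^{(l)}dt$ has a bounded density with respect to $\varpi$. Now apply (16) to the coefficient of each power $s^l$. ∎

Call a list *regular* if each entry satisfies $s_0/2\le|x|^2\le2s_0$, and each two entries satisfy $|\langle x,y\rangle|\le d^{-\eta/4}$.

**Lemma A.6.** *The following hold for lists of at most $n$ points.*

1. *Independent points with laws in $\mathcal C\cup\{\mu\}$ form a regular list with probability at least $1-d^{-M}$.*
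2. *If $(\mathbf z,x)$ is regular, then $c\le v_{\mathbf z}(x)/(1+\lambda)\le1$. If $(\mathbf z,x,y)$ is regular, then $L_{\mathbf z}(x,y)\le C\,r_{\mathbf z}(x,y)^2/(1+\lambda)^2$.*
3. *For regular $\mathbf z$, there is a linear map $\mathbf U$ on $\mathcal H$ with $\|\mathbf Uf\|_{\mathbf z}\le C\|f\|_\sharp$, and $|\mathbf Uf(x)-f(x)|\le d^{-M}\|f\|_\sharp$ whenever $(\mathbf z,x)$ is regular.*
4. *For independent points with laws in $\mathcal C$, both $\log v_{\mathbf z}(x)$ and $L_{\mathbf z}(x,y)$ have $L^8$ norm at most $Cn\log(nd)$.*

*Proof.* Part 1 follows from (10) with $p$ large, and a union bound.

For part 2, keep only the terms of one large fixed degree $J$ in (15):
$$k^\sharp(x,y)=\int_{\mathcal I}\frac{(2t)^J}{J!}\langle x,y\rangle^Je^{-t|x|^2-t|y|^2}\varpi(dt)\preceq k .$$
On a regular list, the Gram matrix $K^\sharp$ of this kernel has diagonal entries at least $c$ and off-diagonal entries $O(d^{-J\eta/4})$. As $n\le d^A$, for large $J$ we get $K\succeq K^\sharp\succeq cI$. Every Schur complement of $K+\lambda I$ is then at least $c(1+\lambda)I$. Since also $v\le1+\lambda$, we obtain $v\asymp1+\lambda$ and $1-\varrho^2\ge c$.

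For part 3, take $\mathbf U=\mathbf I$ if $\lambda\ge1$. Otherwise put
$$\mathbf Uf=f-k^\sharp(\cdot,\mathbf z)(K^\sharp_{\mathbf z})^{-1}f(\mathbf z),$$
which vanishes on $\mathbf z$. Because $k^\sharp\preceq k$, the subtracted term has squared $\mathcal H$-norm at most $f(\mathbf z)^\top(K_{\mathbf z}^\sharp)^{-1}f(\mathbf z)\le C\|f\|_\sharp^2$. Its absolute value at $x$ is at most $C\sqrt n\,d^{-J\eta/4}\|f\|_\sharp$.

For part 4, translate so that $x=0$. The function
$$y\mapsto g(y)\prod_i\big(1-\langle y,z_i\rangle/|z_i|^2\big)$$
vanishes on $\mathbf z$ and equals $g(0)$ at $x$. The coefficients of its polynomial factor have $\ell^1$ norm at most $\prod_i(1+\sqrt d/|z_i|)$. Since $f(x)^2\le v_{\mathbf z}(x)\|f\|_{\mathbf z}^2$ for every $f$, Lemma A.5 gives
$$-\log(1+n)\le-\log v_{\mathbf z}(x)\le Cn\log n+2\sum_i\log\big(1+\sqrt d/|x-z_i|\big).$$
Under $\mu\otimes\mu$, a coordinate of $x-z_i$ is log-concave with variance at least $2/(Ad)$. By (LC2) its density is at most $C\sqrt d$. Each summand thus has $L^8$ norm $O(\log d)$. Finally, $L_{\mathbf z}(x,y)=\log v_{\mathbf z}(x)-\log v_{(\mathbf z,y)}(x)$. ∎

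**Lemma A.7.**

1. *For $f\in\mathcal H$ and $\nu\in\mathcal C$, $\ \|f\|_2\le C\int|f|\,d\nu+d^{-M}\|f\|_{\mathcal H}$.*
2. *For every list $\mathbf z$, $\ \|r_{\mathbf z}\|_{16}\le C\|r_{\mathbf z}\|_2+d^{-M}$.*
3. *If $\Sigma$ is spiked, then $\Theta\le C(d^j+N^2d^{-j-1})$ for every fixed integer $j\ge0$.*

*Proof.* Let $R=|x-y|^2-2s_0$. Let $k_J$ be the Taylor polynomial of $\psi(2s_0+R)$ in $R$, of degree $J-1$. The function $\psi$ is bounded, and smooth on $(0,\infty)$. So $|k-k_J|\le C|R|^J$ everywhere, and (10) gives
$$\|k-k_J\|_2\le Cd^{-J\eta/2}.$$
Let $\iota:\mathcal H\to L^2(\mu)$ be the inclusion, so that $\iota\iota^*$ is the integral operator of $k$. Let $\mathbf Q$ be the projection onto $\mathcal P_{2J}^\perp$. It annihilates $k_J$, so $\|\mathbf Q\iota\|_{\rm op}^2\le\|k-k_J\|_2$. Hence every $f$ in the unit ball of $\mathcal H$ has an orthogonal decomposition
$$f=f_0+f_1,\qquad f_0\in\mathcal P_{2J},\qquad\|f_1\|_2\le\varepsilon:=Cd^{-J\eta/4}.$$

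For part 1, recall that $\nu(\cdot)\le4A\,\mu(\cdot)^{1/2}$. By (LC1), $\nu(|f_0|\ge c\|f_0\|_2)\ge1/2$. So
$$\|f_0\|_2\le C\int|f_0|\,d\nu\le C\int|f|\,d\nu+C\varepsilon.$$
The claim follows on taking $J$ large.

For part 2, each section $r_{\mathbf z}(\cdot,y)$ lies in the unit ball of $\mathcal H$. Projecting in both variables gives $r_{\mathbf z}=r_0+r_1$, where $r_0$ is a polynomial of bounded degree, $\|r_0\|_2\le\|r_{\mathbf z}\|_2\le1$ and $\|r_1\|_2\le2\varepsilon$. By (LC1) and $|r_{\mathbf z}|\le1$, we have $\|r_0\|_{16}\le C\|r_{\mathbf z}\|_2$ and $\|r_1\|_{30}\le C$. So
$$\|r_1\|_{16}^{16}\le\|r_1\|_2\,\|r_1\|_{30}^{15}\le C\varepsilon.$$
Again take $J$ large.

For part 3, write $R=R_1+R_2$, where $R_1$ and $R_2$ are the centred versions of $|(I-\Pi)(x-y)|^2$ and $|\Pi(x-y)|^2$. As kernels they have ranks at most $A+2$ and $d+2$. They satisfy $\|R_1\|_p\le C_p$ and $\|R_2\|_p\le C_pd^{-1/2}$.

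Expand $k_J$ in $R_1$ and $R_2$, with $J\eta\ge j+1$. The terms of degree at most $j$ in $R_2$ have total rank at most $Cd^j$. The remaining terms, together with $k-k_J$, have $L^2$ norm at most $Cd^{-(j+1)/2}$. By the Eckart–Young theorem,
$$\sum_{i>Cd^j}\kappa_i^2\le Cd^{-j-1},$$
and the bound on $\Theta$ follows. ∎
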